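\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[margin=1.4in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\sort}{sort}
\DeclareMathOperator{\sign}{sign}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\da}{\mathrm{d}_{+}}

\title[A Short Proof of the Bi-Lipschitz Embedding Theorem]{A Short Proof of the Bi-Lipschitz Embedding Theorem for Antisymmetric Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
To model fermionic wave functions, Dym, Lu and Mizrachi introduced a sorting-based map which embeds $n$ points in $\RR^d$, taken up to even permutations, into $\RR^{2nd+1}$. They proved that it is bi-Lipschitz for almost all parameters. Their proof obtains injectivity from the dimension theory of semialgebraic sets, and then obtains stability from a comparison lemma for piecewise linear functions on polytopes. We give a short, self-contained proof which uses neither. The lower Lipschitz bound follows directly from the fact that a long chain of linear subspaces must repeat a term. The same proof lowers the embedding dimension to $(2n-1)d$. We also treat the uncompressed version of the map. The number of projections originally stated for it is too small when $d\geq 2$ and $n\geq d+2$, and we find the sharp number in this range.
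\end{abstract}

\maketitle

\section{Introduction}

The wave function of $n$ fermions changes sign when two particles are exchanged. Writing $x=(x_1,\ldots,x_n)\in\RR^{d\times n}$ and $\sigma x=(x_{\sigma(1)},\ldots,x_{\sigma(n)})$, this means that
\begin{equation}
\Psi(\sigma x)=(-1)^\sigma\Psi(x),\qquad \sigma\in S_n .
\end{equation}
Neural network models with this symmetry are usually built from determinants. Universal models using polynomially many Vandermonde determinants were given in \cite{CL,YLG}, but the high degree of these determinants makes them unstable. Dym, Lu and Mizrachi \cite{DLM} proposed the ansatz $\frac12\bigl(f(\mu(x))-f(\mu(\tau_0x))\bigr)$ instead. Here $f$ is a neural network, $\tau_0$ is an odd permutation, and $\mu:\RR^{d\times n}\to\RR^m$ is a sorting-based invariant of the alternating group $A_n$. The main theorem behind this ansatz \cite[Theorem 3]{DLM} says that for $m=2nd+1$ and almost all parameters, $\mu$ is a bi-Lipschitz embedding of $\RR^{d\times n}/A_n$.

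The known proof has three stages. One first shows that each fixed pair of orbits is separated by some choice of parameters. The finite witness theorem of Dym and Gortler \cite{DG}, which rests on the dimension theory of semialgebraic sets, then shows that $2nd+1$ generic choices separate all pairs at once. Finally, injectivity is upgraded to stability by \cite[Lemma 3.4]{SDDA}, which compares two nonnegative piecewise linear functions with the same zeros on a polytope.

The closest results for the full group $S_n$ are obtained in the same order. Injectivity was proved in \cite{DG}, the dimension was lowered to $(2n-1)d$ in \cite{DWT}, and stability was deduced from injectivity in \cite{BHS,BTW}. Tsoukanis \cite{Tso} gives two proofs of this last implication for all continuous, positively homogeneous, piecewise linear invariants of finite groups. Injectivity remains a hypothesis there, to be established separately.

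\subsection{Goals}
Our first goal is a \textbf{self-contained} proof of the embedding theorem, for the same map and with no loss in the dimension or in the set of admissible parameters. Our second goal is a \textbf{direct} proof, in which injectivity is a consequence of the lower Lipschitz bound and needs no argument of its own.

\subsection{Main Contributions}
Theorem \ref{thm:main} achieves both goals, and holds for every $m\geq(2n-1)d$. The three stages above are replaced by one lemma about linear subspaces, proved by the pigeonhole principle. We apply it to the space of linear forms in $(x,y)$ that are bounded by a multiple of $\|\mu(x)-\mu(y)\|$. The proof uses no semialgebraic geometry, no facts about polytopes and no compactness argument. All of it is in Section \ref{sec:main}, where references are given only for credit.

The paper \cite{DLM} also studies a larger embedding $\xi$, of which $\mu$ is a compression, and states that $n(d-1)+1$ generic projections make it bi-Lipschitz \cite[Theorem 2]{DLM}. We do not need this statement, but our lemma applies to it as well. Theorem \ref{thm:xi} proves it when $d=1$ or $n\leq d+1$. In all other cases it is false, and the sharp number of projections is $(n-1)d$.

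We do not revisit the approximation rates which \cite{DLM} derives from the bi-Lipschitz property, its distortion estimates for $\xi$, or its separate frame averaging ansatz.

\section{Bi-Lipschitz Invariants of the Alternating Group}\label{sec:main}

In this section we recall the embedding, prove the lemma, and deduce the main theorem. Throughout, $d\geq1$, $n\geq2$ and $[m]=\{1,\ldots,m\}$.

\subsection{Construction of the Embedding}\label{ssec:construction}
Let $\|\cdot\|$ denote the largest absolute value of an entry of a vector or matrix, and set
\begin{equation}
\da(x,y)=\min_{\sigma\in A_n}\|x-\sigma y\| .
\end{equation}
An $A_n$-invariant map $E$ is \emph{bi-Lipschitz} if there are $c_1,c_2>0$ with
\begin{equation}\label{eq:bilip}
c_1\,\da(x,y)\leq\|E(x)-E(y)\|\leq c_2\,\da(x,y),\qquad x,y\in\RR^{d\times n}.
\end{equation}
Such a map is injective on $\RR^{d\times n}/A_n$. By the equivalence of norms, \eqref{eq:bilip} gives the corresponding inequality for every entrywise $p$-norm, $p\geq 1$, which is the form used in \cite{DLM}.

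We will bound $\da$ in two ways. For $\sigma,\tau\in S_n$ and $i\neq j$,
\begin{align}
\da(x,y)&\leq\|\sigma x-\tau y\| &&\text{if }(-1)^\sigma=(-1)^\tau,\label{eq:even}\\
\da(x,y)&\leq\|\sigma x-\tau y\|+\|x_i-x_j\| &&\text{if }(-1)^\sigma\neq(-1)^\tau.\label{eq:odd}
\end{align}
The first bound is immediate. The second follows from it, because exchanging the columns $x_i$ and $x_j$ in $\sigma x$ corrects the sign and moves the matrix by $\|x_i-x_j\|$.

Following \cite{DLM}, for $s\in\RR^n$ let $\sort(s)$ be the nondecreasing rearrangement of $s$, and put
\begin{equation}
Q(s)=\Bigl(\prod_{i<j}\sign(s_j-s_i)\Bigr)\min_{i<j}|s_j-s_i|,\qquad
\xi(s)=\begin{bmatrix}\sort(s)\\ Q(s)\end{bmatrix}\in\RR^{n+1}.
\end{equation}
Given $A\in\RR^{m\times d}$ and $B\in\RR^{m\times(n+1)}$ with rows $a_k$ and $b_k$, the two embeddings are
\begin{equation}
\xi(x;A)=\bigl[\xi(x^Ta_k)\bigr]_{k\in[m]},\qquad
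\mu(x;A,B)=\bigl[b_k\cdot\xi(x^Ta_k)\bigr]_{k\in[m]} .
\end{equation}
Both are $A_n$-invariant, since $\sort$ is symmetric and $Q$ is antisymmetric.

\textbf{The upper bound.} The $i$th entry of $\sort(s)$ is $\min_{|I|=i}\max_{j\in I}s_j$, so $\sort$ is $1$-Lipschitz. The function $|Q|$ is a minimum of $2$-Lipschitz functions, so $|Q(s)-Q(t)|\leq2\|s-t\|$ whenever $Q(s)Q(t)\geq0$. If $Q(s)Q(t)<0$, then some difference of coordinates changes sign between $s$ and $t$. Thus $Q(q)=0$ at a point $q$ of the segment joining them, and
\[
|Q(s)-Q(t)|\leq2\|s-q\|+2\|q-t\|=2\|s-t\| .
\]
Both embeddings are therefore Lipschitz. By invariance, they satisfy the upper bound in \eqref{eq:bilip} for all $A$ and $B$.

\subsection{A Linear Witness Lemma}
We call a finite list of vectors or matrices \emph{generic} if all their entries, taken together, are algebraically independent over $\QQ$. Lebesgue almost every list is generic: there are countably many nonzero rational polynomials, and each vanishes only on a null set.

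\begin{lemma}\label{lem:witness}
Let $\theta_1,\ldots,\theta_m\in\RR^r$ be generic, and let $1\leq N\leq m$. For every linear subspace $V\subseteq\RR^N$ there is an index $k\in[m]$ such that every polynomial map $P:\RR^r\to\RR^N$ with rational coefficients satisfies
\begin{equation}\label{eq:witness}
P(\theta_k)\in V\quad\Longrightarrow\quad P(\theta)\in V\ \text{ for all }\theta\in\RR^r .
\end{equation}
\end{lemma}

\begin{proof}
We may assume $V\neq\RR^N$, so that $\dim V<m$. Let $F_k\subseteq\RR$ be the field generated by the entries of $\theta_1,\ldots,\theta_k$, with $F_0=\QQ$, and let $V_k$ be the real span of $V\cap F_k^N$. The $m+1$ spaces
\[
V_0\subseteq V_1\subseteq\cdots\subseteq V_m
\]
lie in $V$, so $V_{k-1}=V_k$ for some $k\in[m]$. Since $V_{k-1}$ is spanned by vectors with entries in $F_{k-1}$, Gaussian elimination gives a matrix $M$ with entries in $F_{k-1}$ whose kernel in $\RR^N$ is $V_{k-1}$.

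Suppose that $P(\theta_k)\in V$. This vector has entries in $F_k$, so it lies in $V_k=V_{k-1}$, and $MP(\theta_k)=0$. The polynomial map $MP$ has coefficients in $F_{k-1}$, and the entries of $\theta_k$ are algebraically independent over this field. Hence $MP$ is identically zero, and $P$ takes all its values in $V_{k-1}\subseteq V$.
\end{proof}

\begin{remark}
The lemma is a linear relative of the finite witness theorem \cite{DG}. The use of algebraically independent points as witnesses is well established, see \cite[Section 4.3]{BC}, and such points appear in the study of sorted projections in \cite{MPS,LS}. Related field-theoretic arguments bound the number of experiments needed to identify the parameters of a differential equation \cite{OPPS}. What matters below is that $V$ is arbitrary. It may depend on all the $\theta_k$, and it may be defined by an inequality.
\end{remark}

\subsection{The Embedding Theorem}
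We can now prove the main result. It contains \cite[Theorem 3]{DLM} as the case $m=2nd+1$.

\begin{theorem}\label{thm:main}
Let $m\geq(2n-1)d$. For every generic pair $(A,B)$, and hence for Lebesgue almost every pair, the map $\mu=\mu(\,\cdot\,;A,B)$ is bi-Lipschitz. In particular, it is injective on $\RR^{d\times n}/A_n$.
\end{theorem}

\begin{proof}
Only the lower bound remains to be proved.

\textbf{Fixing the order.} Given $x$ and $k$, choose a permutation $\sigma_k$ which sorts $x^Ta_k$, and a position $i_k$ of a smallest gap between consecutive sorted entries. Put $u_k=x_{\sigma_k(i_k+1)}-x_{\sigma_k(i_k)}\in\RR^d$. Then, whether or not there are ties,
\begin{equation}\label{eq:linear}
\sort(x^Ta_k)=(\sigma_kx)^Ta_k,\qquad Q(x^Ta_k)=(-1)^{\sigma_k}\,a_k\cdot u_k,\qquad a_k\cdot u_k\geq0 .
\end{equation}
Choose $\tau_k$, $j_k$ and $v_k$ in the same way for $y$. By \eqref{eq:linear}, the $k$th entry of $\mu(x)-\mu(y)$ is $a_k^TD_kb_k$, where
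\begin{equation}
D_k=\bigl[\ \sigma_kx-\tau_ky\ \big|\ (-1)^{\sigma_k}u_k-(-1)^{\tau_k}v_k\ \bigr]\in\RR^{d\times(n+1)} .
\end{equation}
There are finitely many possible \emph{patterns} $(\sigma_k,i_k,\tau_k,j_k)_{k\in[m]}$. It therefore suffices to prove the lower bound on the set $X$ of pairs $(x,y)$ admitting one fixed pattern. Call a scalar, vector or matrix valued function $h$ on $X$ \emph{controlled} if, for some constant $C$,
\[
\|h(x,y)\|\leq C\,\|\mu(x)-\mu(y)\|\qquad\text{for all }(x,y)\in X .
\]
We must show that $\da$ is controlled.

\textbf{Choosing a witness.} Let $N=(2n-1)d$, and let $z=z(x,y)\in\RR^N$ list the entries of $x_i-x_1$ for $i\geq 2$ and of $y_i-x_1$ for $i\geq1$. The set
\[
V=\{w\in\RR^N:\ w\cdot z\text{ is controlled}\}
\]
is a linear subspace. Fix the index $k$ which Lemma \ref{lem:witness} provides for $V$ and the vectors $\theta_l=(a_l,b_l)$, $l\in[m]$.

On $X$, every entry of $D_k$ and of $u_k$ is a fixed integer combination of the entries of $z$. So for variables $a\in\RR^d$ and $b\in\RR^{n+1}$ we can write
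\[
a^TD_kb=P(a,b)\cdot z,\qquad a\cdot u_k=R(a,b)\cdot z,
\]
where $P$ and $R$ are polynomial maps with integer coefficients. Since $a_k^TD_kb_k$ is an entry of $\mu(x)-\mu(y)$, we have $P(a_k,b_k)\in V$. By \eqref{eq:witness}, $a^TD_kb$ is controlled for every $a$ and $b$. Taking standard basis vectors shows that $D_k$ is controlled, and in particular so is $\sigma_kx-\tau_ky$.

\textbf{Correcting the sign.} If $\sigma_k$ and $\tau_k$ have the same sign, we are done by \eqref{eq:even}. Otherwise the last column of $D_k$ is $\pm(u_k+v_k)$, so $u_k+v_k$ is controlled. By \eqref{eq:linear} for $x$ and for $y$,
\[
0\leq a_k\cdot u_k\leq a_k\cdot(u_k+v_k),
\]
and hence $R(a_k,b_k)\in V$. By \eqref{eq:witness} again, $a\cdot u_k$ is controlled for every $a$, so $u_k$ is controlled. As $u_k$ is the difference of two columns of $x$ with distinct indices, \eqref{eq:odd} shows that $\da$ is controlled.
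\end{proof}

\begin{remark}
Fixing the sorting permutations to make the problem linear is a standard step, see \cite[Proposition 3.8]{BHS}. Correcting the sign by exchanging a closest pair is how \cite[Appendix A]{DLM} treats the case $d=1$. A saving from translation invariance was anticipated in the remark following \cite[Theorem 3]{DLM}, and the value $(2n-1)d$ matches the one found for $S_n$ in \cite{DWT}. If $Q$ is omitted from the construction, the first two steps of our proof recover that result together with its bi-Lipschitz form.
\end{remark}

\section{The Uncompressed Embedding}\label{sec:xi}

We now turn to $\xi(\,\cdot\,;A)$, which keeps $n+1$ numbers from each projection and so needs fewer projections. The first step of the proof below is the pigeonhole argument of R\'enyi \cite{Ren} and of \cite[Theorem 4]{DWT}, with controlled quantities in place of vanishing ones. Its history is described in \cite{LS}.

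\begin{theorem}\label{thm:xi}
Let $m\geq n(d-1)+1$, and let $A\in\RR^{m\times d}$ be generic.
\begin{enumerate}
\item If $d=1$ or $m\geq(n-1)d$, then $\xi(\,\cdot\,;A)$ is bi-Lipschitz.
\item If $d\geq2$ and $m<(n-1)d$, then $\xi(\,\cdot\,;A)$ is not injective on $\RR^{d\times n}/A_n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (2) is proved by an explicit example in Appendix A. For part (1), fix a pattern as before, and now call a function controlled if its norm is bounded on $X$ by a multiple of $\|\xi(x;A)-\xi(y;A)\|$. We must again show that $\da$ is controlled. By \eqref{eq:linear}, the bijections $\pi_k=\tau_k\circ\sigma_k^{-1}$ have the property that
\begin{equation}\label{eq:matching}
a_k\cdot(x_i-y_{\pi_k(i)})\ \text{ is controlled for all }i\text{ and }k .
\end{equation}

\textbf{A common matching.} Since $m>n(d-1)$, some index $j$ equals $\pi_k(1)$ for at least $d$ values of $k$. Any $d$ rows of $A$ form a basis, so $x_1-y_j$ is controlled. Whenever $\pi_k(1)=j'\neq j$, let $i=\pi_k^{-1}(j)$, and modify $\pi_k$ to send $1$ to $j$ and $i$ to $j'$. This preserves \eqref{eq:matching}, because
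\[
x_i-y_{j'}=(x_i-y_j)-(x_1-y_j)+(x_1-y_{j'}).
\]
Now discard $x_1$ and $y_j$, and repeat with the remaining columns. We end with a permutation $\pi$ such that $x-\pi y$ is controlled.

\textbf{Correcting the sign.} If $\pi$ is even, we are done. If it is odd, then
\[
Q(x^Ta_k)+Q(y^Ta_k)=Q(x^Ta_k)-Q\bigl((\pi y)^Ta_k\bigr)
\]
is controlled, because $Q$ is Lipschitz. The difference $Q(x^Ta_k)-Q(y^Ta_k)$ is controlled by definition. Hence $a_k\cdot u_k=|Q(x^Ta_k)|$ is controlled for every $k$.

By \eqref{eq:odd}, it remains to control one of the vectors $u_k$. If $d=1$, divide by the nonzero number $a_k$. If $m\geq(n-1)d$, let $z\in\RR^{(n-1)d}$ list the entries of $x_i-x_1$ for $i\geq2$. Apply Lemma \ref{lem:witness} to $V=\{w: w\cdot z\text{ is controlled}\}$ and $\theta_l=a_l$. For the resulting index $k$, the function $a\cdot u_k$ is controlled for every $a\in\RR^d$, and so $u_k$ is controlled.
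\end{proof}

\begin{remark}
The value $m=n(d-1)+1$ in \cite[Theorem 2]{DLM} falls under part (2) exactly when $d\geq2$ and $n\geq d+2$. The smallest instance is four points in the plane with five projections. The proof there needs every configuration of $n$ distinct points to have a projection without ties, and it refers to \cite{DLS} for this. The frame size recorded for distinct points in \cite[Table 1]{DLS} is $(n-1)d$, in agreement with Theorem \ref{thm:xi}. The original proof for $\mu$ is not affected, since it uses $\xi$ only to separate one fixed pair of orbits.
\end{remark}

\section{Conclusions}
We have proved the bi-Lipschitz embedding theorem of \cite{DLM} by linear algebra, with $(2n-1)d$ invariants in place of $2nd+1$. Once the sorting pattern is fixed, the controlled linear forms make up a vector space. A dimension count in this space singles out one projection, and the matching given by that projection, corrected by at most one exchange, yields the lower bound. Like the original proof, ours gives no explicit lower Lipschitz constant for $\mu$. We do not know the smallest $m$ for which almost every $\mu$ is bi-Lipschitz.

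\section*{Appendix A: Failure of Injectivity with Fewer Projections}

We prove part (2) of Theorem \ref{thm:xi}. For $d=2$, the configuration below is an elementary instance of Whiteley's theorem on realizing a graph with prescribed edge directions, see \cite[Theorem C]{ST}.

Let $d\geq2$ and $m<(n-1)d$. A failure of injectivity persists when rows of $A$ are deleted, so we may append generic rows and assume that
\[
m=(n-1)d-1=(n-1)(d-1)+(n-2).
\]
Split the rows into groups $G_2,\ldots,G_n$ of $d-1$ rows each, and single rows $c_3,\ldots,c_n$. Choose a nonzero vector $w_i\in\RR^d$ orthogonal to the rows in $G_i$. Since any $d$ rows form a basis, $w_i$ is orthogonal to no row outside $G_i$. The groups are nonempty, so no two of the $w_i$ are parallel. Define
\begin{equation}
x_1=0,\qquad x_2=w_2,\qquad x_i=\frac{c_i\cdot w_2}{c_i\cdot w_i}\,w_i\quad(3\leq i\leq n).
\end{equation}
For $i\geq2$ the point $x_i$ is a nonzero multiple of $w_i$, so the $n$ points are distinct.

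Every row in $G_i$ is orthogonal to $x_i-x_1$, and $c_i$ is orthogonal to $x_i-x_2$. Thus every projection has a tie, and $Q(x^Ta_k)=0$ for all $k$. It follows that $\xi(\tau x;A)=\xi(x;A)$ for every transposition $\tau$. Since the columns of $x$ are distinct, $\tau x$ is not in the $A_n$-orbit of $x$. \qed

\end{document}
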